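# Near-Optimal Aggregation of Probability Distributions in Polynomial Time and Applications to Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vidyasagar showed that the best $m$-state approximations of a probability distribution $\phi$ in the variation of information metric are aggregations of $\phi$. He also showed that a greedy algorithm aggregates $\phi$ to within total variation $0.25\,m\phi_{\max}$ of any prescribed $m$-state distribution, where $\phi_{\max}$ is the largest component of $\phi$. The greedy algorithm can miss the optimum by this entire amount. In this paper the excess over the optimum is reduced to $O(\phi_{\max}\log^2 m)$ by a deterministic polynomial-time algorithm, for arbitrary rational distributions. The factor $\log^2m$ does not depend on the number of components of $\phi$ or on the prescribed distribution. The same method solves the order reduction problem in the variation of information metric with additive error $O(\min\{m\phi_{\max}^2\log^2m,\ \sqrt{\log m}/m\})$. Unless P = NP, neither guarantee can be improved by a factor $m^{\delta}$ for any fixed $\delta>0$.

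# 1 Introduction

## 1.1 Motivation

Replacing a finely quantized random signal by a coarser one amounts to approximating a distribution on a large set by one on a small set. Let $\mathbb S_n$ denote the set of probability vectors with $n$ components. For $\phi\in\mathbb S_n$ and $\psi\in\mathbb S_m$, Vidyasagar [1] defines the **variation of information metric** $d(\phi,\psi)$ as the minimum of $H(X|Y)+H(Y|X)$ over all pairs $(X,Y)$ with marginals $\phi,\psi$. Approximation schemes for computing $d$ are given in [2, 3]. Our subject is the order reduction problem, in which only $\phi$ and $m$ are given and $\psi$ is to be chosen.

An **aggregation** $\phi^{(a)}\in\mathbb S_m$ is obtained by dividing the components of $\phi$ into $m$ sets, possibly empty, and adding up each set. By [1, Theorem 8 and Section 6.2], the minimizers of $d(\phi,\cdot)$ on $\mathbb S_m$ are the aggregations of maximum entropy, and
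$$d(\phi,\phi^{(a)})=H(\phi)-H(\phi^{(a)}).\tag{1}$$
To find a good aggregation, [1] treats the components of a target $\psi\in\mathbb S_m$ as bins and measures the mismatch by the total variation $\rho(\alpha,\psi)=\frac12\sum_j|\alpha_j-\psi_j|$. Its performance guarantee [1, Theorem 9] is that the best fit algorithm, which puts each component in the bin with the most unused capacity, achieves
$$\rho(\phi^{(a)},\psi)\le 0.25\,m\,\phi_{\max}.\tag{2}$$

For the metric $d$, Cicalese, Gargano and Vaccaro [4] proved strong NP-hardness and achieved an additive error of $0.08608$ bits. The load balancing methods of [5] achieve any fixed error. For the closely related sum of $q$-th powers of the loads, Chen, Tao and Verschae [6] obtain relative error $\epsilon$ in time $2^{\tilde O(\epsilon^{-1/2})}+n^{O(1)}$, and in polynomial time when $\epsilon$ is of order $(\log^2m)/m$.

Minimizing $\rho$ is known as extensible bin packing or, for equal bins, early work maximization [7, 8, 9]. Asymptotic approximation schemes for it [7, 8] measure their additive error in bin capacities, as do the $O(\log^2m)$ and $O(\log m)$ bounds for ordinary bin packing [10, 11]. A bin can be arbitrarily larger than $\phi_{\max}$, and then such bounds are weaker than (2). Errors on the scale of the largest item are achieved by the additive schemes of [12, 13], for identical bins or boundedly many kinds of bin. These allow an error $\epsilon\phi_{\max}$ in every bin, hence $\epsilon m\phi_{\max}$ in total, and their time bounds are at least exponential in $1/\epsilon$.

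## 1.2 A General Observation

As an absolute bound, (2) cannot be improved. Let $m$ be even and $\psi$ uniform. If $\phi$ has $3m/2$ equal components, then every aggregation has $\rho\ge0.25\,m\phi_{\max}$. So an algorithm should be judged by its excess over
$$\rho_{\rm opt}:=\min_{\phi^{(a)}}\rho(\phi^{(a)},\psi).$$
For best fit, the excess can be as large as the right side of (2). If $\phi$ consists of $m$ components $1/(2m)$ followed by $m/2$ components $1/m$, then $\rho_{\rm opt}=0$, whereas best fit gives $\rho=1/4=0.25\,m\phi_{\max}$.

## 1.3 Contributions of the Paper

For rational inputs and $m\ge2$, we give deterministic polynomial-time algorithms that achieve, respectively,
$$\rho(\phi^{(a)},\psi)\le\rho_{\rm opt}+O(\phi_{\max}\log^2m)$$
for an arbitrary $\psi$ (Theorem 2), and
$$d(\phi,\phi^{(a)})\le\min_{\psi\in\mathbb S_m}d(\phi,\psi)+O\Big(\min\Big\{m\phi_{\max}^2\log^2m,\ \frac{\sqrt{\log m}}m\Big\}\Big)$$
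(Theorem 3). In the first bound, $\log^2m$ improves to $\sqrt{\log m}$ when $\psi_{\max}=O(\phi_{\max})$. Unless P = NP, neither bound can be lowered by a fixed power of $m$ (Theorem 4).

Both algorithms come from one bin-packing theorem, whose proof has two parts. First, we cut the contents of every bin into pieces whose sizes lie within one item of a power of two. However large the pieces are, their sizes then occupy a set of small total length, and this length governs the cost of rounding a linear program. Second, we use an arithmetic dichotomy for very large bins to reduce the number of powers of two to $O(\log m)$.

Several ingredients have antecedents. The connection between bin packing and the discrepancy of prefix sums is from [14], and intermediate containers are used in [11]. Repeated halving of a solution appears in [15]. Lemma 1 combines the iterated linear algebra of [16] with mean-square rounding in the spirit of [17]. The use of almost-common divisors and a small reserve of items follows work on dense subset sum and integer programming [18, 19]. Keeping counts integral while volumes remain fractional is an idea used in [12].

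# 2 Bin Packing with Lipschitz Costs

## 2.1 Setting Up the Problem

Logarithms are natural, all implied constants are absolute, and $(x)_+=\max\{x,0\}$.

We are given items of rational sizes $p_1,\dots,p_n\in(0,1]$ and $m\ge2$ bins. Bin $j$ has a rational target $t_j\ge0$ and a 1-Lipschitz cost function $F_j:\mathbb R\to\mathbb R$, which can be evaluated to any number of bits in polynomial time. For a set $K$ of items, its **mass** is $p(K)=\sum_{i\in K}p_i$. A partition of the items among the bins, with loads $L_1,\dots,L_m$, has cost $\sum_jF_j(L_j)$. It is **admissible** if $|L_j-t_j|\le1$ for all $j$.

**Theorem 1** *Suppose an admissible partition exists, and let $F^*$ be the least cost of one. Put $\lambda=\min\{\log m,\ \log(2+\max_jt_j)\}$. A deterministic polynomial-time algorithm finds a partition, not necessarily admissible, of cost at most*
$$F^*+O\big(\lambda^{3/2}\sqrt{\log m}\big).$$

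The proof is completed in Section 4. We start with two reductions.

First, we may assume that $m$ exceeds any given constant. Indeed, $|\sum_ip_i-\sum_jt_j|\le m$. Cutting the list of items at the partial sums nearest to $t_1,t_1+t_2,\dots$ therefore gives $L_j=t_j+O(m)$, and cost $F^*+O(m^2)$.

Second, glue the items smaller than $1/m$ into lumps with sizes in $[1/m,2/m)$. Less than $1/m$ is left over, and this is put in any bin at the end. In an optimal admissible partition, replace the small items by lumps: give bins $1,\dots,j$ together the longest initial list of lumps whose mass does not exceed that of their small items. Each load changes by less than $2/m$. So we may assume that
$$p_i\in[1/m,1]\quad\text{for all }i,$$
and that there is a **reference partition** with $|L_j-t_j|\le2$ and cost at most $F^*+2$. We number the items in increasing order of size.

## 2.2 A Rounding Lemma

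The **variation** of a finite sequence $f(1),f(2),\dots$ is $\sum_s|f(s)-f(s-1)|$, where $f(0)=0$.

**Lemma 1** *Let $x\in\mathbb Q_+^N$, and let its indices be divided into groups, on each of which $x$ has an integer sum. Suppose each index $c$ has a rational cost $\kappa_c$ and a rational sequence $f_c$ with entries in $[-B,B]$ and variation at most $W$, where $B,W$ are positive integers. Let $\omega_s\ge0$ be rational weights with sum $\Omega$. In deterministic polynomial time one can round each $x_c$ up or down to an integer $y_c$, preserving the group sums, so that $D=\sum_c(y_c-x_c)f_c$ satisfies*
$$\max_s|D(s)|=O(W\log2N),\tag{3}$$
$$\kappa\cdot(y-x)+\sum_s\omega_s|D(s)|\le O\big(\Omega\sqrt{BW\log2N}\big).\tag{4}$$

**Proof:** We move a point $z$ from $x$ to $y$. Call its nonintegral coordinates live, and let $n'$ be their number. A group with a live coordinate has at least two. Phase $h$ lasts while $2^{h-1}<n'\le2^h$.

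At the start of a phase, let $v(s)$ be the sum over live $c$ of the variation of $f_c$ up to position $s$. Mark the positions at which $\lfloor v(s)/(8W)\rfloor$ increases. There are at most $2^h/8<n'/4$ marks. Let $s^-$ be the last mark not exceeding $s$, or $0$ if there is none, and put $r_c(s)=f_c(s)-f_c(s^-)$. Then
$$\sum_{c\text{ live}}|r_c(s)|\le8W,\qquad\sum_{c\text{ live}}r_c(s)^2\le16BW.\tag{5}$$

Consider the vectors $w$ that are supported on the live coordinates, have zero group sums, and satisfy $\sum_cw_cf_c(s)=0$ at every mark. They form a space of dimension at least $n'/4>2^{h-3}$, on which $\sum_cw_cf_c=\sum_cw_cr_c$. By (5), the quadratic form $q(w)=\sum_s\omega_s(\sum_cw_cr_c(s))^2$ on the live coordinates has trace at most $16BW\Omega$. Hence a rational orthogonal basis of this space contains a vector with
$$q(w)\le A2^{-h}\|w\|_2^2,\qquad A:=128BW\Omega.\tag{6}$$
Let $z+\alpha w$ and $z-\beta w$, with $\alpha,\beta>0$, be the first points in the two directions at which a live coordinate becomes an integer. We move to one of them.

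To choose between them, let $D_z=\sum_c(z_c-x_c)f_c$, let $\{\cdot\}$ denote the fractional part, and put
$$G(z)=h+2^{-h}\sum_c\{z_c\}(1-\{z_c\}),$$
with $G=0$ at integral points. Take a positive integer $\theta$ of order $\sqrt{BW\log2N}$, and define
$$\Psi(z)=\kappa\cdot z+\frac1{2\theta}\Big(\sum_s\omega_sD_z(s)^2+AG(z)\Big).$$
Average over the two candidate points with the probabilities that make their mean $z$. The first term is unchanged, the sum of squares rises by $\alpha\beta q(w)$, and $\sum_c\{z_c\}(1-\{z_c\})$ falls by $\alpha\beta\|w\|_2^2$. A change of phase can only lower $G$, because its second term is at most $1/4$. By (6), one of the two points does not increase $\Psi$, and we take it.

After at most $N$ steps we reach an integral point $y$. Since $G(x)=O(\log2N)$ and $|D|\le\theta/2+D^2/(2\theta)$, the inequality $\Psi(y)\le\Psi(x)$ gives (4). During one phase each coordinate has net displacement at most one, so by (5) each $D_z(s)$ changes by at most $8W$. This gives (3).

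Finally, the directions are computed from the data $f_c,\omega_s$, the marks and the live set. They can be scaled to integer vectors of polynomial bit length. Each step multiplies the common denominator of $z$ by at most one entry of $w$, so all bit lengths stay polynomial. ∎

# 3 Solution When the Targets Are Polynomial in $m$

## 3.1 A Linear Program

With a view to Section 4, we allow some items to remain unpacked. Fix an integer $1\le M\le2m^{41}$ and numbers $\mu_1,\dots,\mu_m\in[0,2M]$, the approximate masses to be packed. Put
$$\gamma=1/(m^2M),\qquad\Lambda=\lfloor\log_2(2M)\rfloor+1,$$
and let $\hat p_i$ be $p_i$ rounded up to a multiple of $\gamma$. For $0\le\ell<\Lambda$, the **window** of level $\ell$ is
$$\mathcal W_\ell=\gamma\mathbb Z\cap[2^\ell-1,\,2^\ell+1].$$

**Definition 1**

- A **slot** has a level $\ell$ and a size in $\mathcal W_\ell$.
- Let $n_j=(\lfloor\mu_j\rfloor-2)_+$. A **pattern** $c$ for bin $j$ consists of one slot of level $\ell$ for each term $2^\ell$ in the binary expansion of $n_j$, and seven further slots of level $0$. Its size $a_c$ is the sum of the sizes of its slots.
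- A **cell** has a level $\ell$, a size in $\mathcal W_\ell$, and two slots of level $(\ell-1)_+$ whose sizes add up to its own.
- An **object** is a cell or an item. Item $i$ is regarded as an object of level $0$ and size $\hat p_i$.

Give each pattern and cell a weight $x_c\ge0$, and each item a weight $u_i\in[0,1]$. A slot inherits the weight of its owner. The constraints are:

**(P1)** For each bin, the weights of its patterns add up to one.

**(P2)** For each level and each positive size, the slots and the objects have the same total weight.

The patterns of a bin are the paths in an acyclic network whose nodes record how many slots have been chosen and their total size. Both constraints are linear in the arc flows, and a cost depending on $a_c$ can be placed on a final arc. So such costs can be minimized in polynomial time. Path decomposition then gives a solution in which only $m^{O(1)}$ patterns have positive weight.

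**Lemma 2** *Let $K_1,\dots,K_m$ be disjoint sets of items with $|p(K_j)-\mu_j|\le2$. Then (P1) and (P2) have an integral solution in which $u$ is the indicator of $\bigcup_jK_j$ and the pattern of bin $j$ has size $\hat p(K_j)$. Moreover, $0\le\hat p(K_j)-p(K_j)\le4/m$.*

**Proof:** The last claim holds because $|K_j|\le m(2M+2)$. It implies that $n_j\le\hat p(K_j)\le n_j+6$.

List the items of $K_j$ with their rounded sizes. Every number in $[0,\hat p(K_j)]$ is within $1/2$ of a partial sum. Cut the list at the partial sums nearest to those of the binary expansion of $n_j$. The piece corresponding to $2^\ell$ has its size in $\mathcal W_\ell$. The remainder has size at most $6.5$, so it can be cut into seven pieces, possibly empty, of size at most $2$. This gives the pattern.

A piece of level $\ell\ge1$ and size $a$ can be cut into two pieces with sizes within $1/2$ of $a/2$. These sizes lie in $\mathcal W_{\ell-1}$. A piece of level $0$ with several items is cut into any two nonempty pieces. Record each cut as a cell, and continue until only single items and empty pieces remain. Every slot of positive size now corresponds to exactly one object, and conversely. ∎

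## 3.2 From the Linear Program to a Packing

In the next lemma a pattern may occur in several copies, with different costs and auxiliary data.

**Lemma 3** *Suppose (P1) and (P2) hold and $m^{O(1)}$ patterns have positive weight. Let each of these have a cost $\kappa_c$ and an auxiliary sequence whose entries and variation are $O(1)$. In polynomial time one can select one such pattern $c(j)$ for each bin, and disjoint sets of items $K_j$, with the following properties.*

*(a) $\sum_j\kappa_{c(j)}+\sum_j|p(K_j)-a_{c(j)}|\le\sum_cx_c\kappa_c+O(\Lambda^{3/2}\sqrt{\log m})$.*

*(b) In every entry, the sum of the selected auxiliary sequences is within $O(\Lambda\log m)$ of their $x$-weighted sum.*

*(c) The set $K=\bigcup_jK_j$ has $O(m^2M)$ items and contains every item with $u_i=1$. Also $|\sum_{i\le s}(1_K(i)-u_i)|<1$ for every $s$.*

**Proof:** Put $i$ in $K$ when $\lfloor u_1+\dots+u_i\rfloor>\lfloor u_1+\dots+u_{i-1}\rfloor$. Multiplying (P2) by the size and summing shows that $\sum_iu_i\hat p_i$ is the weighted sum of the pattern sizes, which is $O(mM)$. Since $\hat p_i\ge1/m$, property (c) follows.

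Next we apply Lemma 1 to the patterns and cells, with cells having zero cost. The groups are the patterns of each bin and the cells of each level. For $\ell\ge1$, the total weight of the cells of level $\ell$ equals a fixed number of pattern slots plus twice the total weight of the cells of level $\ell+1$. By downward induction it is an integer. At level $0$ we make it an integer by adding weight to the cell of size zero.

The sequence $f_c$ has one position for each level $\ell$ and each $s\in\mathcal W_\ell\setminus\{2^\ell-1\}$, ordered by level and then by $s$. Its entry is the number of slots of $c$ with level $\ell$ and size at least $s$, less one if $c$ is itself an object of level $\ell$ and size at least $s$. These positions have weight $\gamma$. Append the auxiliary sequence, which is zero for cells, with weight zero. Then
$$B=O(1),\qquad W=O(\Lambda),\qquad\Omega=2\Lambda,\qquad N=m^{O(1)}.$$
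Lemma 1 selects one pattern per bin and a multiset of cells, and (3) gives (b).

Now match the selected slots to the selected objects, which include the items of $K$. At each level $\ell\ge1$ their numbers agree, because the group sums are preserved. At level $0$, equalize their numbers by adding empty objects or ownerless slots, all of size zero. Match each level in order of size.

For two sorted lists of equal length, the sum of the absolute differences of corresponding entries equals the integral of the absolute difference of their counting functions. So by (P2) and (c), the total size mismatch $\Delta$ satisfies
$$\Delta\le\sum_s\omega_s|D(s)|+O(1).\tag{7}$$

Start from the pattern of bin $j$, and pass repeatedly from a slot to its object and from a cell to its slots. Each object occupies exactly one slot, so this produces disjoint trees. Let $K_j$ be the set of items in the tree of bin $j$. The size of a cell is the sum of the sizes of its slots. Hence $\hat p(K_j)-a_{c(j)}$ is the sum of the signed mismatches in the tree.

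The same cancellation applies to the slots and objects outside all the trees, even if they form cycles. It shows that the total rounded size of the unassigned items of $K$ is the sum of the remaining signed mismatches. Add these items to $K_1$. Then $\sum_j|\hat p(K_j)-a_{c(j)}|\le\Delta$. Replacing $\hat p$ by $p$ costs at most $\gamma|K|=O(1)$. Now (4) and (7) give (a). ∎

**Proof (of Theorem 1 when $\max_jt_j\le2m^{41}$):** Take $M=\max\{1,\lceil\max_jt_j\rceil\}$, $\mu_j=t_j$, and $u_i=1$ for all $i$. Give a pattern $c$ of bin $j$ the cost $F_j(a_c)$, evaluated to within $1/m$. Lemma 2, applied to the reference partition, bounds the value of the linear program by $F^*+O(1)$. Since $\Lambda=O(\lambda)$ and the costs are 1-Lipschitz, Lemma 3 gives the result. ∎

# 4 Solution in the General Case

## 4.1 A Dichotomy

Suppose now that $\max_jt_j>2m^{41}$. No attempt is made to optimize the exponents.

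Divide $[1/m,1]$ into at most $m^{20}$ intervals of length at most $m^{-20}$, called **classes**. A class is **popular** if it contains at least $m^{20}$ items, and its **value** is its left endpoint. At most $m^{40}$ items lie outside the popular classes. The total mass exceeds this number, so a popular class exists. Put $\epsilon=2m^{-8}$.

**Lemma 4** *One of the following holds, and the objects in question can be found in polynomial time.*

*(A) There is a collection of at most $m$ popular classes such that every $v\in[m^9+1,m^9+2]$ is within $1/m$ of a sum of at most $m^{11}$ of their values, with repetition allowed.*

*(B) There is a rational $g_0\ge m^{-2}$ such that every item in a popular class is within $\epsilon$ of a multiple of $g_0$.*

**Proof:** Fix a popular value $\alpha_0$. For each popular value $\alpha$, Dirichlet's approximation theorem gives an integer $1\le q_\alpha\le m$ such that the distance $\theta_\alpha$ from $q_\alpha\alpha/\alpha_0$ to $\mathbb Z$ is at most $1/m$.

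If some $\theta_\alpha\ge m^{-8}$, then the numbers $hq_\alpha\alpha$ with $0\le h\le m^8$ come within $\alpha_0/m$ of every residue modulo $\alpha_0$.

Otherwise each $\alpha/\alpha_0$ is within $m^{-8}$ of a reduced fraction with denominator at most $m$. If the least common multiple $q$ of these denominators is at most $m$, then (B) holds with $g_0=\alpha_0/q$. If not, at most $1+\log_2m$ of the denominators have a least common multiple $q'\in(m,m^2]$. The corresponding fractions generate the cyclic group $(1/q')\mathbb Z/\mathbb Z$, and each element of this group is a sum of fewer than $q'$ generators. Since $1/(2q')+q'm^{-8}\le1/m$, sums of at most $m^2$ of the corresponding values come within $\alpha_0/m$ of every residue modulo $\alpha_0$.

Thus, unless we have obtained (B), the residue of $v$ is approximated by a sum of at most $m^9$ values. This sum is at most $v-1$, so adding a nonnegative multiple of $\alpha_0$ brings it within $1/m$ of $v$. All values are at least $1/m$, so there are at most $m^{11}$ terms. ∎

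Put $M=m^{14}$ in case (A) and $M=m^{41}$ in case (B). Call bin $j$ **large** if $t_j>2M$. Let $\mu_j=M$ for large bins and $\mu_j=t_j$ for the others. Each bin will receive a **core** of mass about $\mu_j$, chosen by the method of Section 3. The remaining items form the **bulk**, which is shared among the large bins. We designate one large bin as the **last** bin.

## 4.2 The Extended Linear Program

A pattern $c$ of a large bin $j$ now also specifies a bulk volume $V_c\in\gamma\mathbb Z$ with $|V_c-(t_j-M)|\le4$. Its cost is $F_j(a_c+V_c)$. For the other bins the cost remains $F_j(a_c)$. All costs are evaluated to within $1/m$. In (8)–(10), the index $c$ runs over the patterns of the large bins. In both cases we add the constraint
$$\Big|\sum_cx_cV_c-\sum_i(1-u_i)p_i\Big|\le1.\tag{8}$$

Case (B) requires more. Put $Q=2m^2$. We set up one program for each $g\in\{g_0,2g_0,\dots,Qg_0\}$, and use a feasible one of least value.

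Call item $i$ **regular** if $|p_i-k_ig|\le\epsilon$ for some integer $k_i$, its **label**. The label is unique, and $1\le k_i\le Q$. The **slope** $p_i/k_i$ of a regular item is within $\epsilon$ of $g$, and so lies in $[g/2,2g]$.

We require $u_i=1$ for irregular items. A pattern of a large bin also specifies an integer $N_c$ with $M/(2g)\le N_c\le nQ$, which is the intended sum of the labels in its bulk. With $i$ running over the regular items, we add the constraints
$$\sum_cx_cN_c=\sum_i(1-u_i)k_i,\tag{9}$$
$$\sum_cx_c(V_c-\sigma N_c)_+\le\sum_i(1-u_i)(p_i-\sigma k_i)_+\quad\text{for every slope }\sigma,\tag{10}$$
$$\sum_{i:\ r\nmid k_i}(1-u_i)\ge m^6\quad\text{for }r=2,\dots,Q.\tag{11}$$
The data $V_c,N_c$ are placed on the final arcs of the networks, so the programs have polynomial size.

**Lemma 5** *The value of the extended program is at most $F^*+O(1)$.*

**Proof:** We divide the reference partition into cores and bulk. A bin that is not large is its own core. In case (A), take as the core of a large bin any subset with mass in $[M,M+1]$.

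In case (B), start with $g=g_0$. Suppose that, for some $2\le r\le Q$, fewer than $m^6$ regular items in the large bins have labels not divisible by $r$. Then replace $g$ by $rg$, and repeat. Each replacement at least doubles $g$ and makes fewer than $m^6$ further items of the large bins irregular. These bins hold more than $M$ items, so regular items survive. The process therefore stops after $O(\log m)$ steps, with $g/g_0\le Q$.

At this point the large bins hold fewer than $M$ irregular items. For each $2\le r\le Q$, choose $m^6$ regular items in the large bins whose labels are not divisible by $r$. Their total mass is at most $Qm^6$. So each large bin has a subset with mass in $[M,M+1]$ that contains all its irregular items and none of the chosen items. Take this as its core. Then (11) holds.

In either case, apply Lemma 2 to the cores. Let $V_c$ be the mass of the bulk of the bin, rounded down to a multiple of $\gamma$. In case (B), let $N_c$ be the sum of its labels. These numbers lie in the prescribed ranges and satisfy (8) and (9). Inequality (10) follows from the monotonicity and subadditivity of $(\cdot)_+$. Each load is represented to within $O(1/m)$, which gives the bound on the cost. ∎

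In case (B), choose among the optimal solutions one that minimizes $\sum_cx_cN_c^2$. This is a second linear program. We claim that any two patterns of the same large bin with positive weight then satisfy
$$|N_c-N_{c'}|\le2+16/g.\tag{12}$$
Suppose instead that $N_c-N_{c'}>2+16/g$. Since $|V_c-V_{c'}|\le8$ and $\sigma\ge g/2$, we have
$$(V_{c'}-\sigma N_{c'})-(V_c-\sigma N_c)\ge\sigma.$$
On equal small amounts of weight, replace $N_c$ by $N_c-1$ and $N_{c'}$ by $N_{c'}+1$. By convexity, the left side of (10) does not increase. The cost and the other constraints are unchanged, while $\sum_cx_cN_c^2$ falls. This proves (12).

In both cases, therefore, only $m^{O(1)}$ arcs carry flow, and $m^{O(1)}$ patterns suffice.

The auxiliary sequence of a pattern of a large bin is formed as follows. In case (A), take the single entry $V_c$. In case (B), take $V_c$, then $gN_c$, and then the numbers $(V_c-\sigma N_c)_+$ in increasing order of $\sigma$. Subtract the corresponding sequence of one fixed pattern of the same bin with positive weight. Patterns of the other bins get the zero sequence.

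The entries are $O(1)$, by (12) and the fact that $g\le2$. So is the variation, because the difference of two functions $(V-\sigma N)_+$ has at most three linear pieces. Thus Lemma 3 applies, with $\Lambda=O(\log m)$. It gives cores $K_j$, a bulk $U$ consisting of all the other items, and selected data $a_j,V_j,N_j$.

We claim that, for some $E=O(\log^2m)$,
$$\Big|\sum_jV_j-p(U)\Big|\le E,\tag{13}$$
and that in case (B),
$$g\Big|\sum_jN_j-\sum_{i\in U}k_i\Big|\le E,\tag{14}$$
$$\sum_j(V_j-\sigma N_j)_+\le\sum_{i\in U}(p_i-\sigma k_i)_++E\quad\text{for every slope }\sigma.\tag{15}$$
The change in the pattern sums of (8)–(10) is bounded by Lemma 3(b), since the subtracted sequences cancel by (P1).

For the item sums, use Lemma 3(c) and summation by parts. In case (B), the irregular items contribute nothing to $1_K-u$. The sequences $p_i$ and $gk_i$ are monotone and bounded, so their sums change by $O(1)$. Among the items with one label, $(p_i-\sigma k_i)_+$ is monotone and at most $(Q+1)\epsilon$. So its sum over all labels changes by $O(Q^2\epsilon)=O(1)$. This proves the claim.

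Similarly, the number of bulk items with any one label changes by less than two. Hence (11) gives, in case (B),
$$|\{i\in U:r\nmid k_i\}|\ge m^6-2Q\quad\text{for }r=2,\dots,Q.\tag{16}$$

## 4.3 Packing the Bulk

**Lemma 6** *In polynomial time, $U$ can be partitioned into sets $U_j$, one for each large bin, with $\sum_j|p(U_j)-V_j|=O(\log^2m)$.*

**Proof:** *Case (A).* The cores contain $O(m^{16})$ items. So we can reserve $m^{12}$ bulk items from each class in Lemma 4(A), with total mass at most $m^{13}$.

For each large bin except the last, add unreserved items until the remaining volume lies in $[m^9+1,m^9+2]$. There are enough items, by (13) and the fact that the last bin has $V_j\ge m^{14}-4$. Complete the bin with reserved items as in Lemma 4. Its error is at most $1/m+m^{11}m^{-20}\le2/m$. The last bin takes everything else, and by (13) its error is at most $E+2$.

*Case (B).* Change $N_j$ for the last bin so that $\sum_jN_j=\sum_{i\in U}k_i$. By (14), inequality (15) still holds after $E$ is tripled, and this $N_j$ is still at least $M/8$.

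We first find a fractional assignment of $U$ that gives each large bin $j$ the label sum $N_j$. Write $v_j$ for the mass it receives. For a set $S$ of large bins, let $R(S)$ be the greatest mass of a fractional subset of $U$ with label sum $\sum_{j\in S}N_j$. This is attained by taking items in decreasing order of slope. If $\sigma$ is the slope at which we stop, then (15) gives
$$R(S)=\sigma\sum_{j\in S}N_j+\sum_{i\in U}(p_i-\sigma k_i)_+\ge\sum_{j\in S}V_j-E.$$

Given any numbers $\pi_j\in[0,1]$, serve the bins in decreasing order of $\pi_j$ with items in decreasing order of slope. Every set $S_\theta=\{j:\pi_j>\theta\}$ then receives mass $R(S_\theta)$. Integrating over $\theta\in[0,1]$ gives $\sum_j\pi_j(V_j-v_j)\le E$. By the minimax theorem, a single fractional assignment satisfies this for all $\pi$. That is, $\sum_j(V_j-v_j)_+\le E$, and with (13) we get
$$\sum_j|V_j-v_j|\le3E.\tag{17}$$
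Such an assignment is found by linear programming. Passing to a vertex with the same masses and label sums, we may assume that at most $2m$ items are split.

Next we build a reserve. Let $k$ be the most frequent label in $U$, and reserve $2mQ^2$ items with this label. This is possible because $|U|\ge M/2$. Also reserve $m$ disjoint **kits**. A kit has fewer than $k$ items, and the subset sums of its labels cover all residues modulo $k$.

To construct a kit, start with no items. If the set of residues obtained so far is not everything, its stabilizer under translation is a proper subgroup of $\mathbb Z/k\mathbb Z$. This subgroup consists of the multiples of some divisor $r\ge2$ of $k$. Any item whose label is not divisible by $r$ enlarges the set of residues. An unreserved such item exists by (16), since only $O(m^5)$ items are reserved in all.

Now remove the split items and the reserved items from their bins. Their labels add up to $O(mQ^3)$. For each large bin other than the last, proceed as follows.

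1. Move unreserved items to or from the last bin until the shortfall in the label sum lies in $[Q^2,Q^2+Q)$.
2. Add a subset of a fresh kit to make the shortfall divisible by $k$. The shortfall stays nonnegative.
3. Remove the shortfall with at most $2Q^2$ reserved items of label $k$.

The last bin has far more items than step 1 needs, and it takes whatever is left. Every large bin now has label sum exactly $N_j$.

Altogether $O(mQ^3)=O(m^7)$ items have been reassigned. The label sums are the same as in the fractional assignment, so only the remainders $p_i-gk_i$ affect the change in the masses. The total change is $O(m^7\epsilon)=O(1)$. Together with (17), this proves the lemma. ∎

**Proof (of Theorem 1 when $\max_jt_j>2m^{41}$):** Give bin $j$ the items $K_j\cup U_j$, where $U_j=\emptyset$ and $V_j=0$ if the bin is not large. The cost is at most
$$\sum_jF_j(a_j+V_j)+\sum_j|p(K_j)-a_j|+\sum_j|p(U_j)-V_j|.$$
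By Lemmas 3(a), 5 and 6, this is at most $F^*+O(\log^2m)$. Since $\lambda=\log m$ in this case, the theorem follows. ∎

# 5 Optimal Order Reduction

Zero components of $\phi$ play no role, and we discard them.

## 5.1 Aggregation Towards a Prescribed Distribution

**Theorem 2** *Let $\phi\in\mathbb S_n$ and $\psi\in\mathbb S_m$ be rational, with $m\ge2$. Put $\lambda=\min\{\log m,\ \log(2+\psi_{\max}/\phi_{\max})\}$. A deterministic polynomial-time algorithm finds an aggregation with*
$$\rho(\phi^{(a)},\psi)\le\rho_{\rm opt}+O\big(\phi_{\max}\lambda^{3/2}\sqrt{\log m}\big).$$
*In particular, the excess is $O(\phi_{\max}\log^2m)$.*

**Proof:** Put $p_i=\phi_i/\phi_{\max}$, $t_j=\psi_j/\phi_{\max}$ and $F_j(L)=|L-t_j|$. Then $\rho$ is $\phi_{\max}/2$ times the cost. By Theorem 1, it suffices to show that an optimal partition is admissible.

In a partition that is not admissible, there are an overfull bin and an underfull bin, at least one of which misses its target by more than one. Move any item $i$ from the former to the latter. One of the two costs falls by $p_i$, and the other rises by less than $p_i$. So the partition is not optimal. ∎

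By returning the better of this aggregation and the best fit aggregation, we also retain (2). When $\phi_{\max}\le\psi_{\max}$, we have $\phi_{\max}\lambda^{3/2}=O(\psi_{\max})$. So in the units customary in bin packing, the excess is $O(\sqrt{\log m})$ times the largest capacity.

## 5.2 Order Reduction in the Variation of Information Metric

**Theorem 3** *Let $\phi\in\mathbb S_n$ be rational and let $2\le m<n$. A deterministic polynomial-time algorithm finds an aggregation $\phi^{(a)}\in\mathbb S_m$ with*
$$d(\phi,\phi^{(a)})\le\min_{\psi\in\mathbb S_m}d(\phi,\psi)+O\Big(\min\Big\{m\phi_{\max}^2\log^2m,\ \frac{\sqrt{\log m}}m\Big\}\Big).$$

The proof uses a known fact about load balancing [20], whose short proof we include. Call a partition **stable** if $L_j-p_i\le L_{\min}$ whenever item $i$ is in bin $j$, where $L_{\min}$ is the least load.

**Lemma 7** *Any partition can be made stable in polynomial time, without increasing $\sum_jF(L_j)$ for any convex function $F$.*

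**Proof:** Examine the items once, in decreasing order of size, and move each one that violates the condition to a lightest bin. A move brings two loads closer together, so it does not increase a convex cost and does not decrease $L_{\min}$.

An item satisfies the condition just after it is examined. Later, its bin gains load only when it is a lightest bin, and then it receives an item that is no larger. So the condition continues to hold. ∎

**Proof (of Theorem 3):** By (1), we must maximize the entropy of an aggregation. We first isolate the large components, as in [5].

Suppose a component at least as large as the average load shares its bin with others. Then some bin is below the average, and moving those other components to it increases the entropy. So the component is alone in every optimal partition. Remove it along with one bin, and repeat. The average load never increases.

If only one bin or no component remains, the problem is solved exactly. Otherwise, let $A\le1/m$ be the remaining average load, and let $b<A$ be the largest remaining component. Divide the remaining components by $b$, and put $T=A/b>1$. Up to an additive constant, the entropy is
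$$-b\sum_jf(L_j),\qquad f(L)=L\log(L/T)-L.$$

In a stable partition the loads differ by at most one. The heaviest bin has load at least $T>1$ and so contains at least two items. Stability for the smallest of them gives $L_{\min}\ge T/2$. Hence all loads lie in
$$I=[\max\{T-1,T/2\},\ T+1].$$
An optimal partition is stable, by the strict convexity of $f$. It is therefore admissible for the targets $t_j=T$.

On $I$ we have $|f'(L)|=|\log(L/T)|\le2/T$. Extend $f$ from $I$ by its tangents at the endpoints, obtaining a convex function $\tilde f$. Apply Theorem 1 with every cost equal to $(T/2)\tilde f$, and then apply Lemma 7. Both the resulting partition and the optimal one have their loads in $I$, where $\tilde f=f$. So the loss of entropy is
$$O\Big(\frac bT\lambda^{3/2}\sqrt{\log m}\Big)=O\Big(\frac A{T^2}\lambda^{3/2}\sqrt{\log m}\Big),\qquad\lambda=\min\{\log m,\log(2+T)\}.$$

Since $\lambda^{3/2}=O(T^2)$, the loss is $O(\sqrt{\log m}/m)$. If $\phi_{\max}\ge1/m$, this implies the other bound as well. If $\phi_{\max}<1/m$, no component was removed, so $A/T^2=m\phi_{\max}^2$. The other bound then follows from $\lambda\le\log m$. ∎

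## 5.3 Limits on Further Improvement

The next result is obtained by padding the 3-Partition reduction used in [4].

**Theorem 4** *Fix $\delta>0$ and an integer $a\ge1$. Unless P = NP, no polynomial-time algorithm always finds an aggregation with excess at most $m^{-\delta}\phi_{\max}$ in the problem of Theorem 2, or with excess at most $m^{1-\delta}\phi_{\max}^2$ in the problem of Theorem 3. This holds even if $\phi_{\max}=\Theta(m^{-a})$ and, in the first problem, $\psi$ is uniform.*

**Proof:** An instance of 3-Partition consists of $3m_0$ integers strictly between $B/4$ and $B/2$, with sum $m_0B$. The question is whether they can be divided into $m_0$ sets of sum $B$. This is NP-complete even when $B$ is polynomially bounded [21].

Choose a polynomially bounded $m\ge m_0$ with $m^\delta>16B^2$, and let $K=m^{a-1}$. Add $m-m_0$ integers equal to $B$, and $mK$ fillers equal to $2B$. Multiply all the integers by $\eta=1/(m(2K+1)B)$ to obtain $\phi$. Then $\phi_{\max}=2B\eta=\Theta(m^{-a})$.

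In a uniform aggregation, the non-fillers in each bin have a sum congruent to $B$ modulo $2B$. Each such sum is at least $B$, and their total is $mB$, so each is exactly $B$. It follows that a uniform aggregation exists if and only if the original instance is solvable.

A nonuniform aggregation $\alpha$ has a component of at least $1/m+\eta$. So its total variation from the uniform distribution is at least $\eta>m^{-\delta}\phi_{\max}$. Also
$$\log m-H(\alpha)=\sum_j\Big(\alpha_j\log(m\alpha_j)-\alpha_j+\frac1m\Big)\ge\frac{m\eta^2}4>m^{1-\delta}\phi_{\max}^2.$$
Here we used that every summand is nonnegative, and that $(1+x)\log(1+x)-x$ is increasing for $x\ge0$ and at least $x^2/4$ on $[0,1]$.

An algorithm with either guarantee must therefore return a uniform aggregation whenever one exists, and so it decides 3-Partition. ∎

# 6 Conclusions

We have shown that an aggregation whose total variation from a prescribed distribution is within $O(\phi_{\max}\log^2m)$ of the optimum can be found in polynomial time. For best fit, the corresponding worst-case figure is $0.25\,m\phi_{\max}$. For order reduction in the variation of information metric, the error is $O(m\phi_{\max}^2\log^2m)$, and never more than $O(\sqrt{\log m}/m)$. The powers of $m$ in these bounds are the best possible unless P = NP.

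Two questions remain. Theorem 4 does not exclude an excess of $O(\phi_{\max})$ in total variation, so the logarithms may be removable. Also, the running time established here is a polynomial of high degree, whereas best fit takes $O(n\log m)$ operations. It would be useful to have comparable accuracy in time nearly linear in $n$.
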